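\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\hash}{hash}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{The Round Complexity of Private Convex Learning\\ with Public Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When item features are public and the loss is quadratic, an item encoder can be trained from a single private release of per-item statistics. Other losses require fresh statistics as training proceeds, and each release costs a round of interaction with the users. We determine how the number of rounds must grow with the accuracy. For every convex Lipschitz loss and every convex class of public encoders, $\tilde O(\alpha^{-1/2})$ rounds of noisy statistics give excess empirical risk $\alpha$, where $\tilde O$ hides logarithms and a polynomial in the embedding dimension. The number of rounds does not depend on the number of items, features or parameters, and the number of examples is optimal in the worst case up to the same kind of factor. Noisy gradient descent takes $\alpha^{-2}$ rounds, and smoothing with acceleration takes $\alpha^{-1}$. The exponent $1/2$ is optimal: for the hinge loss and embeddings of polylogarithmic dimension, $\tilde\Omega(\alpha^{-1/2})$ rounds are necessary, whatever statistics are summed, as long as the data set and the messages have polynomial size.
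\end{abstract}

\section{Introduction}

In recommendation and ad prediction, a training example pairs a user with an item from a public catalog. \citet{krichene} showed how to exploit this under differential privacy (DP). With a quadratic loss, the training objective of the item encoder depends on the private data only through one small matrix and one vector per item. These can be noised once, after which an untrusted server may optimize for as long as it likes. This method, sufficient statistics perturbation (SSP), contacts the users a single time.

Classification losses have no such statistics. For general convex losses, \citet[Appendix~D]{krichene} propose to release a sequence of per-item quadratic approximations, and they give no utility guarantee for this variant. Each new release spends privacy budget and, in a federated system, requires another synchronization with the clients. This leaves open how much of the benefit of SSP is specific to least squares. One could hope that a few Newton steps always suffice, or fear that nonsmooth losses need as many rounds as first-order methods do. We show that both guesses are wrong, and we identify the correct rate.

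\subsection{Contributions}
Let $m$ be the number of items, $d$ the embedding dimension and $\alpha$ the target excess risk.
\begin{enumerate}
\item We give an SSP algorithm for all convex Lipschitz losses that takes $\tilde O(\alpha^{-1/2})$ rounds (Theorem~\ref{thm:utility}). The best previous rate we know of that does not grow with $m$ is $\tilde O(\alpha^{-1})$. The algorithm is a path-following method with bounded dual variables. Bounding them lets it take steps of size about $\sqrt\alpha$, where the classical analysis allows $1/\sqrt m$.
\item The same algorithm needs only $\tilde O(m/(\epsilon\alpha))$ examples, which is optimal in the worst case even with unlimited interaction. It achieves this by reusing noisy statistics: those of an average item are refreshed $O(d\log(d/\alpha))$ times in the whole run.
\item We prove that $\tilde\Omega(\alpha^{-1/2})$ rounds are necessary for the hinge loss (Theorem~\ref{thm:lower}). The bound allows arbitrary statistics, unlimited computation at the server, and reuse of every example in every round. It holds for a class of encoders on which the quadratic loss needs one round.
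\end{enumerate}

\subsection{Related Work}

\paragraph{Public features and sufficient statistics} SSP is a standard method for private linear regression \citep{wang}. Public item features were used by \citet{curmei} for matrix factorization and by \citet{krichene} for general encoders. We work in the setting of the latter. \citet{ghazi} study the weaker privacy notion in which the public part of each example is known. Polynomial approximation gives one-round methods for very smooth losses, at the price of a larger sample \citep{zheng}.

\paragraph{Interaction in private learning} \citet{smith} asked whether distributed private convex optimization needs interaction. \citet{dagan} proved that one round of local DP or of statistical queries is not enough, and raised the question for several rounds. The depth lower bounds of \citet{nemirovski} and \citet{bubeck19} apply to oracles that are local in parameter space, so they do not cover arbitrary statistics. Our lower bound chains the masked parities of \citet{klnrs}, in the spirit of the pointer-chasing separations of \citet{joseph}. What we add is an embedding of the chain in a convex problem with the optimal dependence on its length, and an argument for noisy sums over reused data.

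\paragraph{Decomposable optimization} Smoothing and acceleration minimize nonsmooth functions in about $1/\alpha$ iterations \citep{nesterov,duchi}, and have been used to save rounds under privacy \citep{cheu}. For sums of $m$ low-dimensional functions, interior point methods take $\tilde O(\sqrt m)$ iterations \citep{lee}, and \citet{dong} obtain a nearly linear total number of oracle calls with a sequential method. We use the entropic smoothing of \citet{bubeck15} and the idea of lazy updates from robust interior point methods \citep{cohen,lee}. Lengthening interior point steps by limiting the movement of individual coordinates is an idea from unit-capacity flow algorithms \citep{madry,kathuria}. Our way of limiting it uses no graph structure.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\B$ for the closed unit ball of $\R^d$. The number of examples is $n$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbols $\tilde O$ and $\tilde\Omega$ hide polynomials in $d$ and in logarithms of the parameters.

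\section{Problem Formulation}

\subsection{Public Encoders as Sets of Embedding Tables}
An item encoder $v_\theta$ maps the public feature vectors $x_1,\dots,x_m$ to a table $(v_\theta(x_1),\dots,v_\theta(x_m))$ of embeddings. Let $K$ be the closed convex hull of these tables over $\theta\in\Theta$. For a linear encoder with compact convex $\Theta$, taking the hull adds nothing. For a nonlinear encoder, the points of $K$ are ensembles. Since the features are public, so is $K$.

An example $z=(j,u,y)$ consists of an item index, the output $u$ of a frozen user encoder, and a label. All three are private. Its loss on the table $v$ is $\ell_z(v_j)=\ell(\ip{u}{v_j},y)$. Our algorithm needs only the following.

\begin{assump}\label{as:main}
The set $K\subseteq\B^m$ is nonempty, compact and convex. Each $\ell_z:\B\to\R$ is convex and $1$-Lipschitz.
\end{assump}

Given examples $z_1,\dots,z_n$ with items $j_1,\dots,j_n$, the task is to output $\hat v\in K$ with small excess risk $\Lcal(\hat v)-\min_K\Lcal$, where
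\[
\Lcal(v)=\frac1n\sum_{i=1}^n\ell_{z_i}(v_{j_i}).
\]

\subsection{SSP Protocols}

\begin{definition}\label{def:protocol}
An \emph{SSP protocol} with $R$ rounds, length $N$ and budget $\rho$ proceeds as follows. In round $r$, the server uses its own randomness and the earlier answers to choose a map $\phi_r$ from examples to $\R^N$. It receives $\sum_i\phi_r(z_i)+G_r$, where $G_r$ is a fresh standard Gaussian vector. For every possible example $z$ and every sequence of answers, $\sum_{r}\|\phi_r(z)\|^2\le\rho^2$.
\end{definition}

This covers the full-batch algorithms of \citet{krichene}, noisy gradient descent, noisy Newton methods, and statistics of any higher order. Privacy follows from individual R\'enyi accounting \citep{feldman}.

\begin{proposition}\label{prop:dp}
Let $\epsilon\le\log(1/\delta)$. An SSP protocol with budget $\rho=\epsilon/\sqrt{8\log(1/\delta)}$ is $(\epsilon,\delta)$-DP with respect to adding or removing one example.
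\end{proposition}

\begin{remark}[Quadratic loss]\label{rem:quad}
Suppose $\|u\|,|y|\le1$. The noisy per-item sums of $uu^\top$ and $yu$ determine the quadratic objective on all of $\B^m$, up to an additive constant, with expected uniform error $O(m\sqrt d/(n\rho))$. So one round suffices for every $K$.
\end{remark}

\begin{remark}[Sample size]\label{rem:samples}
A standard argument shows that error of order $m/(n\rho)$ is unavoidable in the worst case. Let $K=\B^m$, $\rho\le1/2$ and $n\ge m/\rho$. Give each item $n_0=\lfloor1/(2\rho)\rfloor$ examples whose loss is the first coordinate of its embedding times a common random sign, and let all other losses be zero. Flipping one sign changes the law of the transcript by at most $2n_0^2\rho^2$ in KL divergence, hence by at most $1/2$ in total variation. The expected excess risk is therefore at least $mn_0/(2n)\ge m/(8n\rho)$, for any number of rounds.
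\end{remark}

\section{Training the Public Encoder with a Convex Loss}

The algorithm first releases noisy item counts and turns them into weights $\omega_j$ that exceed the true counts with high probability. Define
\[
f_j=\frac1{\omega_j}\sum_{i:\,j_i=j}\ell_{z_i},\qquad
\Av[g]=\frac{\sum_j\omega_jg_j}{\sum_j\omega_j}.
\]
Each $f_j$ is then convex and $1$-Lipschitz, and $\Lcal(v)$ is proportional to $\Av[f(v)]$. We omit the item index from per-item quantities when no confusion can arise.

\subsection{Statistics for a General Loss}
For a dual vector $\lambda\in\R^d$ and a temperature $\mu>0$, consider the log-concave distribution on $\B$ with density
\[
\pi_{\lambda,\mu}(x)\ \propto\ \exp\big((\ip\lambda x-f(x))/\mu\big).
\]
The statistics we maintain for an item are the mean $a$ and covariance $\Sigma$ of this distribution. If $f$ is a strongly convex quadratic and the boundary of $\B$ is ignored, then $\Sigma/\mu$ is the inverse Hessian and $a$ is the minimizer of $f-\ip\lambda\cdot$. In that case they carry the same information as the usual sufficient statistics. In general they are valid locally, in the following sense.

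\begin{lemma}\label{lem:stable}
There is an absolute constant $C_0\ge1$ such that the following holds for every continuous convex $f$ on $\B$. Let $(a,\Sigma)$ and $(a',\Sigma')$ be the means and covariances of $\pi_{\lambda,\mu}$ and $\pi_{\lambda+\Delta,\mu'}$. Put $s=\|\Sigma^{1/2}\Delta\|/\mu$ and $\kappa=d\,|\mu/\mu'-1|$, and suppose $s+\kappa\le1/C_0$. Then:
\begin{enumerate}
\item[(i)] $\|\Sigma^{-1/2}(a'-a-\Sigma\Delta/\mu)\|\le C_0(s^2+\kappa)$.
\item[(ii)] $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\le C_0(s+\kappa)$.
\item[(iii)] Every $w$ with $\|\Sigma^{-1/2}(w-a)\|\le1/C_0$ lies in $\B$ and minimizes $f-\ip\lambda\cdot$ over $\B$ to within $3d\mu$.
\end{enumerate}
\end{lemma}

Call a pair $(\hat a,\hat\Sigma)$ \emph{$e$-accurate} if $\|\Sigma^{-1/2}(\hat a-a)\|\le e$ and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le e$. From now on $\eta$ denotes a sufficiently small absolute constant. A stale pair can be restored to $\eta$-accuracy by running a random walk on noisy sums.

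\begin{lemma}\label{lem:refresh}
Let $\tau,\beta'\in(0,1/2]$. There are a number $P_0=(2d\log\frac1{\tau\beta'})^{O(1)}$ and a procedure \textup{\texttt{Refresh}} with the following properties. Its input is an item $j$, parameters $\lambda$ and $\mu\ge\tau/2$, a pair $(\hat a,\hat\Sigma)$ and a budget $\varrho$. It is an SSP protocol with $(2d)^{O(1)}$ rounds, length at most $P_0/\tau$ and budget $\varrho$, whose queries vanish on the examples of other items. If $f_j$ is $1$-Lipschitz, the input pair is $1/(4C_0)$-accurate for $\pi_{\lambda,\mu}$, and $\omega_j\varrho\mu\ge P_0$, then it returns an $\eta$-accurate pair with probability at least $1-\beta'$.
\end{lemma}

\subsection{The Algorithm}
Given a final temperature $\tau\le1/(2d^2)$, set
\begin{equation}\label{eq:params}
h=\frac{\eta^2\sqrt\tau}4,\qquad \tau_t=\frac{(1-h)^t}\eta,\qquad T=\min\{t:\tau_t\le\tau\},\qquad \Lambda=hT,\qquad A=\frac{d\Lambda}\eta.
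\end{equation}
Then $\tau_T\ge\tau/2$ and $1\le\Lambda\le1+\log(1/(\eta\tau))$.

Algorithm~\ref{alg:main} keeps a table $v\in K$. For each item it also keeps a dual vector $\lambda\in\B$, a working point $w$ that tracks the mean of $\pi_{\lambda,\mu}$, and a counter $b$ that measures how far this distribution has moved.

\begin{algorithm}[t]
\caption{Path-Following SSP}\label{alg:main}
\DontPrintSemicolon
{\bf Inputs}: public set $K$, budget $\rho$, final temperature $\tau$, weight floor $\omega_0$.\;
Release item counts $\hat n_j$ with budget $\rho/\sqrt2$, and set $\omega_j=\max(\hat n_j,0)+\omega_0$.\;
Pick any $v\in K$. For each item set $\lambda=w=\hat a=0$, $\hat\Sigma=I/(d+2)$, $b=1$, $s_{-1}=0$.\;
\For{$0\le t\le T-1$}{
For each item set $\mu=b\tau_t$, $S=\hat\Sigma/\mu$ and $\gamma_t=s_{t-1}/4+dh/\eta$. Let $c$ be $\hat a-w$, scaled down if necessary to have $\|\hat\Sigma^{-1/2}c\|=\min(\gamma_t,\|\hat\Sigma^{-1/2}(\hat a-w)\|)$.\;
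Compute a saddle point $(v',\lambda')$ of\label{line:saddle}
\[
\min_{v'\in K}\ \max_{\lambda'\in\B^m}\ \Av\Big[\ip{\lambda'}{v'-w-c/h}-\tfrac12(\lambda'-\lambda)^\top S(\lambda'-\lambda)\Big].
\]\;
$v\leftarrow(1-h)v+hv'$.\;
For each item set $\Delta=h(\lambda'-\lambda)$ and $s_t=\|\hat\Sigma^{1/2}\Delta\|/\mu$, and update
\[
\lambda\leftarrow\lambda+\Delta,\qquad w\leftarrow w+c+S\Delta,\qquad b\leftarrow b+(s_t+dh)/A.
\]\;
For each item whose $b$ has grown by at least $\eta/A$ since its last refresh (or since the start), update $(\hat a,\hat\Sigma)$ by running \texttt{Refresh} for $\pi_{\lambda,b\tau_{t+1}}$ with budget $\varrho=(\rho/b)\sqrt{\eta/(2A)}$. These calls run in parallel on disjoint coordinates.\;
}
\KwRet $v$
\end{algorithm}

\paragraph{Why the steps can be long} Line~\ref{line:saddle} is a Newton step in which the dual variables are confined to the unit ball. Equivalently, the server fits the encoder to per-item targets under a Huber-type loss, using only released quantities. The statistics remain valid only if the local step length $s_t$ is small for \emph{every} item. The classical analysis controls the average of $s_t^2$, and passing to the maximum forces $h\lesssim1/\sqrt m$. Here both $\lambda'$ and $v'$ are bounded, which gives $s_t\le\gamma_t+2h/\sqrt\mu$ for each item separately. Confining $\lambda'$ creates a mismatch between $v$ and $w$. Because the losses are $1$-Lipschitz, its cost cancels exactly against a gain in the duality gap.

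\paragraph{Reusing noise} The correction $c$ removes estimation error gradually, at a rate proportional to the item's own movement. This is why statistics of constant relative accuracy are enough. Items that move a lot are refreshed often and must receive more noise each time. The factor $b$ raises their temperature by the matching amount, and the analysis shows that $b$ is bounded on average.

\subsection{Privacy and Utility Guarantees}
Proofs are in the appendix.

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg:main} is an SSP protocol with budget $\rho$. This holds for every data set, and whether or not Line~\ref{line:saddle} is solved exactly.
\end{theorem}

\begin{theorem}[Utility and Rounds]\label{thm:utility}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as:main}. Let $\alpha,\beta\in(0,1/2)$ and $P=(2d\log\frac m{\alpha\beta})^C$. For suitable $\tau$ and $\omega_0$, Algorithm~\ref{alg:main} has length at most $mP/\alpha$ and takes at most
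\[
(2d)^C\,\frac{\log^{3/2}(1/\alpha)}{\sqrt\alpha}
\]
rounds. On every data set with $n\ge mP/(\rho\alpha)$, with probability at least $1-\beta$, its output $\hat v\in K$ satisfies $\Lcal(\hat v)-\min_K\Lcal\le\alpha$. On the same event, an example takes part in $O(d\log(d/\alpha))$ refreshes on average.
\end{theorem}

\begin{remark}[User-level privacy and similar items]
If each user holds at most $k$ examples, on distinct items, their contributions occupy disjoint coordinates. The user-level budget is then $\rho\sqrt k$. Separately, suppose the catalog splits into $m'$ groups within which $\|v_j-v_{j'}\|\le\alpha$ for all $v\in K$. Replacing each item by a representative of its group changes $\Lcal$ by at most $\alpha$. So $m'$ can take the place of $m$, with excess risk $3\alpha$.
\end{remark}

\section{A Matching Lower Bound}

\begin{theorem}[Round Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For all integers $R\ge1$ and $k\ge2$, there is a polytope $K\subseteq\B^m$ with $d=k^2+k+2$ and $m\le64(R+1)^3k^9$ such that, whenever
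\[
Cmk\log m\le n\le M,\qquad N\le M,\qquad \rho^2\le\log M,\qquad k\ge C\log^2M,
\]
there is a distribution on data sets of size $n$, with losses $\max(0,\ip u{v_j})$ and $\|u\|\le1$, on which every SSP protocol with $R$ rounds, length $N$, budget $\rho$ and output $\hat v\in K$ satisfies
\[
\Pr\Big[\Lcal(\hat v)-\min_K\Lcal\ \ge\ \frac1{512\,k^9(R+1)^2}\Big]\ge0.98.
\]
\end{theorem}

Take $M=\alpha^{-p}$, $k=\lceil C\log^2M\rceil$ and $R+1=\lfloor(1024k^9\alpha)^{-1/2}\rfloor$. Together with Theorem~\ref{thm:utility}, this gives the round complexity up to logarithmic factors.

\begin{corollary}\label{cor:tight}
Fix constants $p\ge3$ and $\rho>0$. For all small $\alpha$ there is a public set $K$, with $m\le\alpha^{-3/2}$ and $d=O_p(\log^4(1/\alpha))$, for which the following holds. For every $n$ between $(m/\alpha)\operatorname{polylog}(1/\alpha)$ and $\alpha^{-p}$, the least number of rounds in which an SSP protocol of length at most $\alpha^{-p}$ and budget $\rho$ can guarantee excess hinge risk $\alpha$ with probability $2/3$ is $\alpha^{-1/2}$, up to a factor $\operatorname{polylog}(1/\alpha)$.
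\end{corollary}

The hard instance hides a chain of $H=R+1$ random keys. The examples at level $t$ encode key $t$, masked by a parity that depends on key $t-1$, so noisy sums uncover only one key per round. We must then force every good table to contain the last key. Convexity is the obstacle, because the server can mix many wrong keys, and the slack they create can conceal a departure from the true chain. We therefore hash the keys into $q$ buckets and give each bucket its own items. Wrong keys then supply slack of about $1/q$ per level, so $q\approx H$ is enough. Leaving the chain is penalized on one bucket of one level, at a cost of about $1/(Hq)\approx1/H^2$.

\begin{remark}[Losses and encoders covered]
Replacing $v_j$ by $(v_j,1)/\sqrt2$ and $u$ by $(-u,1)/\sqrt2$ gives the same result, up to a factor of two, for the hinge loss with margin $1/2$. The result also holds for the logistic loss $B^{-1}\log(1+e^{B\ip u{v_j}})$ once $B$ is a large multiple of $1/\alpha$, since this loss is within $1/B$ of the hinge. The set $K$ is the set of tables of a linear encoder with binary public features and a polytope of parameters (Appendix~\ref{app:lower}).
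\end{remark}

\section{Discussion}

With public features, least squares needs one round of statistics, while general convex losses need about $\alpha^{-1/2}$. In terms of the data, the worst-case optimal risk is reached in about $\sqrt{n\rho/m}$ rounds, the square root of the budget times the number of examples per item.

The results have several limitations. The polynomial in $d$ comes mostly from a general-purpose sampler and is large, and we have not tested the algorithm empirically. We count rounds, and the utility analysis assumes that the server solves its public convex programs exactly. The sample size is optimal for the worst $K$, but can be far from optimal when $K$ is small. The lower bound concerns outputs in $K$ and protocols as in Definition~\ref{def:protocol}. It does not apply to a trusted curator, or to a model that ignores the features and fits each item separately.

Some growth of $d$ is necessary for Corollary~\ref{cor:tight} to hold for all $p$, since releasing every $f_j$ on a net solves the problem in one round with $\tilde O(m/\rho)\,\alpha^{-O(d)}$ examples. We do not know the smallest dimension that suffices. Another open question is the dependence on the catalog size at high accuracy. Theorem~\ref{thm:lower} gives $\tilde\Omega(m^{1/3})$ rounds, whereas non-private interior point methods take $\tilde O(m^{1/2})$.

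\appendix
\section{Proofs}

\subsection{Proofs of Proposition~\ref{prop:dp} and Theorem~\ref{thm:privacy}}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
For an example $z$, let $X=\sum_r\ip{G_r}{\phi_r(z)}$ and $V=\sum_r\|\phi_r(z)\|^2\le\rho^2$. Since $\phi_r$ is chosen before $G_r$ is drawn,
\begin{equation}\label{eq:mart}
\E\, e^{pX-p^2V/2}=1\qquad\text{for all }p\in\R.
\end{equation}
Adding or removing $z$ multiplies the density of the transcript by $e^{\pm X-V/2}$. By \eqref{eq:mart}, the $p$-th moment of this ratio is at most $e^{p(p-1)\rho^2/2}$ for $p>1$. The protocol is thus $(p,p\rho^2/2)$-R\'enyi DP. By \citet[Proposition~3]{mironov} it is $(p\rho^2/2+\frac{\log(1/\delta)}{p-1},\delta)$-DP. The best $p$ gives $\rho^2/2+\rho\sqrt{2\log(1/\delta)}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The counts contribute $\rho^2/2$ to the squared budget of an example. At the $i$-th refresh of its item we have $b\ge1+i\eta/A$. The refreshes therefore contribute at most
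\[
\frac{\rho^2\eta}{2A}\sum_{i\ge1}(1+i\eta/A)^{-2}\le\frac{\rho^2}2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Write $\|Y\|_{\psi_1}=\inf\{t>0:\E e^{|Y|/t}\le2\}$. Let $X\sim\pi_{\lambda,\mu}$, and write the density as proportional to $e^{-V}$, where $V$ is convex with minimum $V(x^*)=0$. Since $V((x+x^*)/2)\le V(x)/2$, a change of variables gives $\int_\B e^{-V/2}\le2^d\int_\B e^{-V}$. Hence $\E e^{V(X)/2}\le2^d$. By Jensen's inequality,
\[
\|V(X)\|_{\psi_1}\le2d,\qquad \E V(X)\le2d\log2.
\]
For a unit vector $e$, the variable $U=\ip e{\Sigma^{-1/2}(X-a)}$ is log-concave with mean zero and variance one. Thus $\|U\|_{\psi_1}=O(1)$ \citep{borell}.

The density of $\pi_{\lambda+\Delta,\mu'}$ with respect to $\pi_{\lambda,\mu}$ is proportional to $e^W$, where
\[
W=W_0+W_1,\qquad W_0=\ip\Delta{X-a}/\mu,\qquad W_1=(\mu/\mu'-1)(W_0-V(X)).
\]
Here $\|W_0\|_{\psi_1}=O(s)$ and $\|W_1\|_{\psi_1}=O(\kappa)$. When $s+\kappa$ is below a small constant, the inequality $|e^W-1-W|\le W^2e^{|W|}$ and H\"older's inequality give
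\[
\E[ge^W]=\E g+\E[gW_0]+O(s^2+\kappa)\qquad\text{for }g\in\{1,U,U^2\}.
\]
We have $\E W_0=0$, $\E[UW_0]=\ip e{\Sigma^{1/2}\Delta}/\mu$ and $\E[U^2W_0]=O(s)$. Under the new distribution, $U$ therefore has mean $\ip e{\Sigma^{1/2}\Delta}/\mu+O(s^2+\kappa)$ and variance $1+O(s+\kappa)$. Since $e$ is arbitrary, (i) and (ii) follow.

For (iii), consider the compact convex set $\mathcal M=\{\E[g(X)X]:0\le g\le2,\ \E g(X)=1\}\subseteq\B$. Let $u_0$ be the median of $U$ and take $g=2\cdot\one\{U>u_0\}$. Then
\[
\E[gU]=\E|U-u_0|\ge\tfrac12\E|U|\ge\tfrac12(\E U^4)^{-1/2}\ge1/C_0
\]
for $C_0$ large enough. This holds in every direction $e$, so $\mathcal M$ contains $a+\Sigma^{1/2}\B/C_0$. By Jensen's inequality, every $w\in\mathcal M$ has $V(w)\le2\E V(X)\le3d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refresh}}
A step of hit-and-run draws a uniformly random line through the current point and resamples the point from the target density restricted to that line. We use two published facts.
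\begin{itemize}
\item Let $\pi$ be log-concave on $\R^d$ with $\E\|X-\E X\|^2\le D^2$, and suppose its superlevel sets of measure at least $1/8$ contain a ball of radius $r$. From a start with density at most $M_0$ relative to $\pi$, hit-and-run is within total variation $\zeta$ of $\pi$ after $O(d^2(D/r)^2\log^5(M_0dD/(r\zeta)))$ steps. See \citet[Theorems~2 and~4]{belloni} and \citet{lv06}.
\item For an isotropic log-concave density, a superlevel set of measure $p$ contains a ball of radius $\Omega(p)$ \citep[Section~5]{lv07}.
\end{itemize}

\begin{proof}
Let $\pi=\pi_{\lambda,\mu}$, $D_0=\sqrt d/\eta^2$ and $\zeta=\eta^2/D_0^2$.

\emph{The exact walk.} Run the walk in the coordinates $\hat\Sigma^{-1/2}(x-\hat a)$. There the covariance of $\pi$ is within a factor of two of the identity, so $D=O(\sqrt d)$ and $r=\Omega(1)$. Start from the uniform distribution on the ball of radius $1/(4C_0)$ about the origin. By Lemma~\ref{lem:stable}(iii), the density of $\pi$ on this ball is at least $e^{-3d}$ times its maximum. Half of the mass of $\pi$ lies in a ball of radius $O(\sqrt d)$, which bounds the maximum from below. Hence $M_0=(2d)^{O(d)}$, and $Q=(2d)^{O(1)}$ steps bring the walk within $\zeta$ of $\pi$. We simulate $J$ such walks independently and in parallel, at one step per round, with $J$ chosen below.

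\emph{Simulating a step.} Let $x(t)$, $t\in[0,1]$, parametrize the chosen chord of $\B$ in the original coordinates. Let $I=\lceil\log_2(32Q/(\zeta\tau))\rceil$. As in the tree mechanism \citep{dwork}, each example of item $j$ reports the increment $\ell_z(x(t'))-\ell_z(x(t))$ over every dyadic interval $[t,t']$ of length at least $2^{-I}$. This vector has squared norm at most $\sum_{i\ge0}2^i(2\cdot2^{-i})^2=8$. We scale it by $\varrho/\sqrt{8JQ}$, so that all $JQ$ queries together have budget $\varrho$.

At each grid point $t$, the difference $f_j(x(t))-f_j(x(0))$ is a sum of at most $I+1$ increments. It is therefore estimated with Gaussian error of standard deviation at most $\sqrt{8(I+1)JQ}/(\omega_j\varrho)$. Put $\xi=\zeta\mu/(4Q)$. If $\omega_j\varrho\mu\ge P_0$, for a suitable $P_0$ of the stated form, then with probability at least $1-\zeta/(2Q)$ all of these errors are at most $\xi/2$. Linear interpolation adds at most $2^{1-I}\le\xi/2$. The server then knows $f_j$ on the chord to within $\xi$, up to an additive constant. Sampling from the resulting density differs from an exact step by at most $2\xi/\mu=\zeta/(2Q)$ in total variation. Summing over the steps, the $J$ endpoints are independent and each has law within $2\zeta$ of $\pi$.

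\emph{Estimating the moments.} In the coordinates of the walk, replace each endpoint of norm greater than $D_0$ by zero. Under $\pi$ this happens with probability $O(\eta^4)$, and the fourth moment in each direction is $O(1)$. By Cauchy--Schwarz, truncation changes the first two moments in each direction by $O(\eta^2)$. The sampling bias changes them by a further $O(\zeta D_0^2)=O(\eta^2)$. By Hoeffding's inequality, $J=(2d)^{O(1)}\log(1/\beta')$ endpoints estimate all entries of both moments to within $\eta^2/d$, with probability at least $1-\beta'$. The empirical mean and covariance are then $O(\eta^2)$-accurate, hence $\eta$-accurate.

If the starting ellipsoid is not contained in $\B$, or if the empirical covariance is singular, the procedure returns its input. It is thus always well defined, and its budget does not depend on the accuracy hypotheses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}
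\begin{proof}
Take $\tau=c_0\alpha/(d^2\log(2d/\alpha))$, where the constant $c_0$ is small in terms of $\eta$. Take $\beta'=\beta/(2mT)$ and $\omega_0=P/(\rho\alpha)$. The bounds on the length and the number of rounds follow from \eqref{eq:params} and Lemma~\ref{lem:refresh}.

With probability at least $1-\beta/2$, every noisy count is within $\omega_0$ of the true count $n_j$. Assume this. Then $n_j\le\omega_j\le n_j+2\omega_0$, so each $f_j$ is $1$-Lipschitz and $\sum_j\omega_j\le3n$. At every refresh the factor $b$ cancels between the budget and the temperature:
\[
\omega_j\varrho\,b\tau_{t+1}\ge\omega_0\rho\,\frac\tau2\sqrt{\frac\eta{2A}}\ge P_0,
\]
provided $C$ is large enough. There are at most $mT$ refreshes. With probability at least $1-\beta/2$, each one that receives a $1/(4C_0)$-accurate pair returns an $\eta$-accurate pair. Assume this too. The rest of the argument is deterministic.

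\medskip\noindent\emph{Step 1: optimality conditions.}
Consider iteration $t$, and mark updated quantities with a superscript $+$. For each item define
\[
g=\lambda'-\lambda,\qquad x=c/h+Sg,\qquad r=v'-w-x.
\]
Then $\lambda^+=\lambda+hg\in\B$ and $w^+=w+hx$. At the saddle point, $v'$ minimizes $\Av\ip{\lambda'}\cdot$ over $K$. Also, for each item, $\lambda'$ maximizes $\ip r\cdot$ over $\B$, which gives
\begin{equation}\label{eq:kkt}
\ip{\lambda'}r=\|r\|,\qquad \ip gr\ge0.
\end{equation}
Since $\Delta^\top S\Delta=\mu s_t^2$ and $|\ip\Delta c|\le\mu s_t\gamma_t$, we have
\begin{equation}\label{eq:energy}
\ip gx\ge\frac\mu{h^2}\,(s_t^2-s_t\gamma_t).
\end{equation}

\medskip\noindent\emph{Step 2: every item stays near its mean.}
Let $(a,\Sigma)$ denote the moments of the item's current distribution $\pi_{\lambda,b\tau_t}$. We show by induction that there is an absolute constant $C_1$ such that, with $e_*=C_1\eta$, every item satisfies the following at each time $t\le T$:
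\begin{enumerate}
\item[(a)] $s_{t-1}\le\eta$;
\item[(b)] the stored pair is $e_*$-accurate;
\item[(c)] $e_t:=\|\Sigma^{-1/2}(w-a)\|\le4e_*+\gamma_t/2$.
\end{enumerate}
The constant $C_1$ will not depend on $\eta$, which is chosen afterwards. At $t=0$, the density of $\pi_{0,1/\eta}$ is within a factor $e^{2\eta}$ of the uniform density on $\B$, whose mean is $0$ and whose covariance is $I/(d+2)$. So all three statements hold. Suppose they hold up to time $t<T$.

\emph{Proof of (a).} By \eqref{eq:params}, $dh/\eta\le\eta/4$, so $\gamma_t\le\eta/2$. By (c), $e_t\le1/C_0$ for small $\eta$, and Lemma~\ref{lem:stable}(iii) gives $w\in\B$. By \eqref{eq:kkt},
\[
\ip gx\le\ip g{v'-w}\le4.
\]
Combining this with \eqref{eq:energy} and $\mu\ge\tau$ yields $s_t\le\gamma_t+2h/\sqrt\mu\le\eta$.

\emph{Proof of (b).} By (b) at time $t$, the true step length $\|\Sigma^{1/2}\Delta\|/\mu$ is at most $2s_t$. Moreover $\mu^+/\mu=(1-h)(1+(s_t+dh)/(Ab))$ and $A\ge d/\eta$, so
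\[
\kappa_t:=d\,|\mu/\mu^+-1|\le3dh+\eta s_t.
\]
The same bounds hold at earlier iterations. Consider the iterations since the item's last refresh, including the current one. By the refresh rule and (a), the sum of $s+dh$ over them is at most $3\eta$. The sum of $2s+\kappa$ is then at most $9\eta$. By Lemma~\ref{lem:stable}(i) and (ii), the covariance has changed by a factor $1+O(\eta)$ over this period, and the mean has moved by $O(\eta)$ in the local norm. The implied constants depend only on $C_0$. The stored pair is therefore $C_1\eta$-accurate for the new distribution, for a suitable $C_1$. If a refresh is now due, its input is $1/(4C_0)$-accurate for small $\eta$, so its output is $\eta$-accurate.

\emph{Proof of (c).} Write $c=\vartheta(\hat a-w)$ with $\vartheta\in[0,1]$, where $\vartheta=1$ if no scaling was needed. Then
\[
\|\Sigma^{-1/2}(w+c-a)\|\le(1-\vartheta)e_t+\vartheta e_*.
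\]
We claim that the right side is at most $4e_*$. This is clear if $\vartheta=1$ or $e_t\le4e_*$. Otherwise (b) gives $\vartheta\ge\gamma_t/(1.1(e_t+e_*))$, and $(e_t-e_*)/(e_t+e_*)\ge3/5$. So $\vartheta(e_t-e_*)\ge\gamma_t/2$, and the claim follows from (c) at time $t$. Next,
\[
w^+-a^+=(w+c-a)+(\hat\Sigma-\Sigma)\Delta/\mu-(a^+-a-\Sigma\Delta/\mu).
\]
We bound the three terms by the claim, by (b) and by Lemma~\ref{lem:stable}(i), and we change to the new local norm by Lemma~\ref{lem:stable}(ii). This gives
\[
e_{t+1}\le\big(1+C_0(2s_t+\kappa_t)\big)\big(4e_*+2e_*s_t+C_0(4s_t^2+\kappa_t)\big)\le4e_*+C_2(\eta s_t+dh),
\]
where $C_2$ depends only on $C_0$ and $C_1$. For $\eta\le1/(8C_2)$, the last term is at most $s_t/8+dh/(2\eta)=\gamma_{t+1}/2$. This completes the induction.

\medskip\noindent\emph{Step 3: the duality gap.}
Let $F(v)=\Av[f(v)]$, with minimizer $v^*$ over $K$. At time $t$ define
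\[
\Gamma_t=\Av\|v-w\|+\Av\ip\lambda w-\min_{\tilde v\in K}\Av\ip\lambda{\tilde v}.
\]
Note that $\Gamma_0\le1$. By Step 2 and Lemma~\ref{lem:stable}(iii), each item has $f(w)\le f(v^*)+\ip\lambda{w-v^*}+3d\mu$. Since $f(v)\le f(w)+\|v-w\|$,
\begin{equation}\label{eq:gap}
0\le F(v)-F(v^*)\le\Gamma_t+3d\,\tau_t\Av[b_t].
\end{equation}
The three terms of $\Gamma$ evolve as follows:
\begin{align*}
v^+-w^+&=(1-h)(v-w)+hr,\\
\ip{\lambda^+}{w^+}&=(1-h)\ip\lambda w+h\ip{\lambda'}{w+x}-h(1-h)\ip gx,\\
\min_K\Av\ip{\lambda^+}\cdot&\ge(1-h)\min_K\Av\ip\lambda\cdot+h\Av\ip{\lambda'}{w+x+r}.
\end{align*}
The first two are identities. The third uses $\lambda^+=(1-h)\lambda+h\lambda'$ and the optimality of $v'=w+x+r$. When we combine them, the terms $h\|r\|$ and $h\ip{\lambda'}r$ cancel by \eqref{eq:kkt}, leaving
\[
\Gamma_{t+1}\le(1-h)\Gamma_t-h(1-h)\Av\ip gx.
\]
Divide by $\tau_{t+1}=(1-h)\tau_t$ and apply \eqref{eq:energy}:
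\begin{equation}\label{eq:step}
\frac{\Gamma_{t+1}}{\tau_{t+1}}\le\frac{\Gamma_t}{\tau_t}-\frac1h\Av\big[b_t(s_t^2-s_t\gamma_t)\big].
\end{equation}

\medskip\noindent\emph{Step 4: summing over the path.}
We have
\[
s_t^2-s_t\gamma_t\ge\tfrac12(s_t^2-\gamma_t^2)\ge\tfrac12s_t^2-\tfrac1{16}s_{t-1}^2-(dh/\eta)^2,
\]
and $1\le b_t\le b_{t+1}\le2b_t$. Let $\bar b=\Av[b_T]$. Summing \eqref{eq:step} gives
\begin{equation}\label{eq:sum}
\frac{\Gamma_T}{\tau_T}+\frac1{4h}\Av\sum_{t<T}s_t^2\le1+\frac{d^2\Lambda}{\eta^2}\,\bar b.
\end{equation}
By \eqref{eq:gap}, $\Gamma_T/\tau_T\ge-3d\bar b$. For small $\eta$ we also have $1+3d\bar b\le d^2\Lambda\bar b/\eta^2$. Hence $\Av\sum_ts_t^2\le8hd^2\Lambda\bar b/\eta^2$, and Cauchy--Schwarz gives $\Av\sum_ts_t\le A\sqrt{8\bar b}$. By the update rule for $b$,
\[
\bar b=1+\frac{\Av\sum_ts_t+d\Lambda}A\le2+\sqrt{8\bar b},
\]
which implies $\bar b\le12$.

Now \eqref{eq:gap} and \eqref{eq:sum} give $F(\hat v)-F(v^*)\le24d^2\Lambda\tau/\eta^2$. This is at most $\alpha/3$ for small $c_0$. Since $\Lcal=(\sum_j\omega_j/n)F$ and $\sum_j\omega_j\le3n$, the excess risk is at most $\alpha$. Finally, an item is refreshed at most $Ab_T/\eta$ times. Since $n_j\le\omega_j$, the average of this number over the examples is at most $3A\bar b/\eta=O(d\log(d/\alpha))$.
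\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The public set} Let $H=R+1$, and let $q$ be a prime in $[4Hk^4,8Hk^4]$. For $s\in\{0,1\}^k$ and $x\in\mathbb F_q$, put $\hash_x(s)=\sum_{i=1}^ks_ix^{i-1}\in\mathbb F_q$. Two distinct strings have the same hash for fewer than $k$ values of $x$. The items are the tuples
\[
(t,x,c,i)\in[H]\times\mathbb F_q\times\mathbb F_q\times[k],
\]
so $m=Hq^2k\le64H^3k^9$. We call $t$ the level of the item.

A \emph{path} is a sequence $\sigma=(\sigma_0,\dots,\sigma_H)$ of strings in $\{0,1\}^k$ with $\sigma_0=0$. Its table is
\[
v^\sigma_{(t,x,c,i)}=\frac{\one\{\hash_x(\sigma_{t-1})=c\}}{2k}\,\big(1,\ \sigma_{t-1},\ \sigma_{t-1}\otimes\sigma_{t-1},\ \sigma_{t,i}\big)\in\B.
\]
Let $K$ be the convex hull of these tables. To write $K$ as a linear encoder class, use one feature for each triple $(t,i,s)$, active on the items $(t,x,\hash_x(s),i)$ for $x\in\mathbb F_q$. A path places the displayed vector in the parameter row $(t,i,\sigma_{t-1})$, and zero in the other rows.

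\paragraph{The data} Draw keys $s_1,\dots,s_H$ independently and uniformly from $\{0,1\}^k$, and set $s_0=0$. Assign the $n$ examples to the items in a fixed way, as evenly as possible. Each example of item $(t,x,c,i)$ independently draws $\xi\in\{0,1\}^k$ and $l\in\{0,\dots,k\}$ uniformly, and sets
\[
y=s_{t,i}+\ip{s_{t-1}}\xi+l\pmod2,\qquad
u=\frac1{2k^2}\big(y-l^2,\ 2l\xi,\ -\xi\otimes\xi,\ 1-2y\big),
\]
with $y\in\{0,1\}$. Then $\|u\|\le1$, and for every path $\sigma$,
\begin{equation}\label{eq:gadget}
4k^3\ip u{v^\sigma_{(t,x,c,i)}}=\one\{\hash_x(\sigma_{t-1})=c\}\Big(\one\{\sigma_{t,i}\ne y\}-(\ip{\sigma_{t-1}}\xi-l)^2\Big).
\end{equation}
We identify an example with its item and the triple $(\xi,l,y)$.

\begin{lemma}\label{lem:decode}
We have $\min_K\Lcal=0$. With probability at least $0.99$ over the data, every distribution $\nu$ on paths with $\nu(\sigma_H=s_H)\le1/2$ satisfies $\Lcal(\E_{\sigma\sim\nu}v^\sigma)\ge1/(512k^9H^2)$.
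\end{lemma}

\begin{proof}
Call an example at level $t$ \emph{tight} if $l=\ip{s_{t-1}}\xi$. A tight example has $y=s_{t,i}$. For the true path, \eqref{eq:gadget} is zero on tight examples. It is nonpositive on the others, because the square is then at least one. So the true path has zero loss.

Each example is tight independently with probability $1/(k+1)$. Since $n\ge Cmk\log m$, Chernoff's bound shows that, with probability at least $0.99$, every item has at least $n/(4km)$ tight examples. Assume this.

Let $v=\E_\nu v^\sigma$ and $p_t=\nu(\sigma_t=s_t)$, so that $p_0=1$. Consider a tight example of the item $j=(t,x,\hash_x(s_{t-1}),i)$. By \eqref{eq:gadget}, $4k^3\ip u{v_j}$ is at least
\[
D_{t,x,i}:=\nu\big(\sigma_{t-1}=s_{t-1},\ \sigma_{t,i}\ne s_{t,i}\big)-k^2\,\nu\big(\sigma_{t-1}\ne s_{t-1},\ \hash_x(\sigma_{t-1})=\hash_x(s_{t-1})\big).
\]
The first probability sums over $i$ to at least $p_{t-1}-p_t$. The second sums over $x$ to at most $k$. Therefore
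\[
\sum_{t,x,i}D_{t,x,i}\ge\sum_{t=1}^H\big(q(p_{t-1}-p_t)-k^4\big)=q(1-p_H)-Hk^4\ge q/4.
\]
All losses are nonnegative, so
\[
\Lcal(v)\ge\frac1{4km}\cdot\frac1{4k^3}\sum_{t,x,i}\max(0,D_{t,x,i})\ge\frac q{64k^4m}=\frac1{64k^5Hq}\ge\frac1{512k^9H^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
After $R$ rounds, the server guesses $s_H$ with probability at most $0.01$.
\end{lemma}

\begin{proof}
We may fix the server's randomness. Note that $H\le m\le n\le M$. Let $Q_j$ be the \emph{null} law of an example of item $j$, under which $(\xi,l,y)$ is uniform. The functions $\chi_s=(-1)^{\ip s\xi+l+y}$, for $s\in\{0,1\}^k$, are orthonormal and have mean zero under $Q_j$. Given the keys, the true law of an example of $j=(t,x,c,i)$ has density $1\pm\chi_{s_{t-1}}$ with respect to $Q_j$.

\emph{Detected keys.} Let $p=\lceil10\log_2M\rceil$. For a sequence of queries $\Phi=(\phi_1,\dots,\phi_r)$, define
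\[
\Psi(z)=\big(\Phi(z),\,-\tfrac12\|\Phi(z)\|^2\big),\qquad \Xi(z)=\big(\Psi(z)^{\otimes i}/i!\big)_{0\le i\le p}.
\]
Then $\|\Xi(z)\|\le e^{\rho+\rho^2/2}\le2M$. Say that $\Phi$ \emph{detects} $s$ if $\|\E_{Q_j}[\chi_s\Xi]\|>2^{-k/4}$ for some item $j$. The empty sequence detects nothing. By Bessel's inequality, $\sum_s\|\E_{Q_j}[\chi_s\Xi]\|^2\le4M^2$ for each $j$. So any fixed $\Phi$ detects at most a fraction $4M^32^{-k/2}\le M^{-6}$ of all strings.

For the analysis, \emph{stop} the protocol just before round $r$ is answered if $(\phi_1,\dots,\phi_r)$ detects one of $s_r,\dots,s_H$. Let $\mathcal W_r$ be the experiment in which all examples at levels greater than $r$ are drawn from their null laws.

\emph{Claim.} For $0\le r\le R$, the joint law of the keys and the first $r$ rounds of the stopped protocol differs between the true experiment and $\mathcal W_r$ by at most $M^{-5}$ in total variation.

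To prove the claim, replace the examples one at a time. Consider an example of an item $j$ at level $t>r$, and condition on the keys and on all other examples. Let $\Phi$ be the sequence of queries answered during the first $r$ rounds. Since $t-1\ge r$, the stopping rule ensures that $\Phi$ never detects $s_{t-1}$.

Let $G$ be the concatenation of the answers, after subtracting the contributions of the other examples. As a reference measure, take the experiment in which our example is absent. Under it, $G$ is an initial segment of a standard Gaussian vector of dimension $RN\le M^2$. If the example equals $z$, the transcript has likelihood ratio $e^{Z(z)}$, where $Z(z)=\ip{(G,1)}{\Psi(z)}$. The replacement therefore costs
\[
\tfrac12\,\E_G\Big|\E_{z\sim Q_j}\big[\chi_{s_{t-1}}(z)\,e^{Z(z)}\big]\Big|
\]
in total variation. Split $e^Z$ into its Taylor polynomial of degree $p$ and a remainder.

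The polynomial is the inner product of $\Xi(z)$ with $((G,1)^{\otimes i})_{i\le p}$, a vector of norm at most $(\|G\|+2)^p$. Since $s_{t-1}$ is not detected, the polynomial contributes at most
\[
2^{-k/4}\,\E(\|G\|+2)^p\le2^{-k/4}(M+p+2)^p\le M^{-7},
\]
where the last step uses $k\ge C\log^2M$. The remainder is at most $2^{-p}e^{2|Z|}$ in absolute value. By \eqref{eq:mart}, $\E_Ge^{\pm2Z(z)}\le e^{3\rho^2}\le M^3$ for each $z$, so the remainder contributes at most $2M^{-7}$. Each replacement thus costs at most $M^{-6}$. There are at most $n\le M$ replacements, which proves the claim.

\emph{Conclusion.} In $\mathcal W_r$, the data depend only on $s_1,\dots,s_r$. The queries of the unstopped protocol are then independent of $s_{r+1},\dots,s_H$, and the sequence of its first $r+1$ queries detects one of these keys with probability at most $HM^{-6}\le M^{-5}$. The event of stopping exactly before round $r+1$ is determined by the keys and the first $r$ rounds. By the claim, it has probability at most $2M^{-5}$ in the true experiment. So the protocol is stopped with probability at most $2M^{-4}$ in total.

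In $\mathcal W_R$, the unstopped transcript is independent of $s_H$. By the claim, the true probability of guessing $s_H$ without being stopped is at most $2^{-k}+M^{-5}$. The sum of these bounds is less than $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given its output $\hat v\in K$, let the server compute the distribution $\nu$ on paths of least Euclidean norm with $\hat v=\E_\nu v^\sigma$, and guess the most likely value of $\sigma_H$ under $\nu$. On the event of Lemma~\ref{lem:decode}, an excess risk below $1/(512k^9H^2)$ makes this guess equal to $s_H$. By Lemmas~\ref{lem:decode} and~\ref{lem:hide}, such an excess risk has probability at most $0.02$.
\end{proof}

\end{document}
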